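# Multiple Descriptions of Ergodic Sources Without Excess Rate: Stationary Versus Block Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jalali and Weissman showed that block multiple description coding of an ergodic source is equivalent to stationary coding, provided every constraint on the stationary code is relaxed by an arbitrary $\epsilon>0$. We ask how much of this relaxation can be removed when the central decoder is lossless and there is no excess rate. Call a stationary code *exact* if only its side distortions are relaxed. For every finite-alphabet ergodic source of positive entropy, we characterize the distortion region of exact codes by a process version of Ahlswede's formula. For B-processes, which include all mixing Markov sources, it equals the block region. In general it can be much smaller. For every $\delta>0$ we construct a binary K-process on which one side decoder of any exact code errs with probability at least $1/2-\delta$, although block codes achieve $1/4$ at both. For equal rates and Hamming distortion, we determine the worst case over binary ergodic sources of any given entropy rate $h\le0.4$: the best symmetric distortion of exact codes has supremum $1/2-h_b^{-1}(h)$, where $h_b$ is the binary entropy function.

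## I. INTRODUCTION

Suppose a signal is sent over two unreliable links, each carrying its own description. Either description alone should give a usable approximation, and the two together should give the signal itself. If the links have just enough total capacity to carry the signal once, nothing can be repeated, and the question is how good the two approximations can be. This is the multiple description (MD) problem *without excess rate*.

For memoryless sources the problem was studied in [2]–[4] and solved by Ahlswede [5]. He showed that the two side reconstructions can be taken independent, given a time-sharing variable. For sources with memory there are a multi-letter characterization [6] and a solution for Gaussian processes [7]. Jalali and Weissman [1] characterized the MD region of any finite-alphabet ergodic source through the entropy rates of jointly ergodic reconstruction processes. Their universal algorithm rests on this characterization.

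The definition in [1] allows a slack $\epsilon>0$ in all rates and distortions. With one description, less is needed. By the theorem of Gray, Neuhoff and Ornstein [8], the rate constraint can be met exactly, with slack only in the distortion, and lossless coding needs no slack at all. The analogue for two descriptions would be a stationary code with exact rates and an exactly lossless central decoder, whose side distortions approach those of block codes. We know of no earlier result on whether such codes exist.

In this paper we study this question when there is no excess rate, for finite-alphabet ergodic sources of positive entropy. The results are as follows.

- The region of exact codes is given by Ahlswede's formula, with jointly ergodic processes in place of random variables (Theorem 2).
- It equals the block region for every B-process (Theorem 3).
- There is a binary K-process on which one of the two descriptions of any exact code is nearly useless (Theorem 4). On this source, even block codes with vanishing excess rate must leave one side decoder or the other nearly blind for long stretches (Corollary 1).
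- For binary sources with Hamming distortion, equal rates and entropy rate at most $0.4$, we find the worst case exactly (Theorem 5).

The theorem of [1] thus cannot be sharpened to exact codes, and Ahlswede's theorem does not extend to ergodic sources with jointly ergodic reconstructions. Nothing here contradicts [1], since the loss disappears under any positive slack.

Several tools are borrowed. Theorem 2 uses Austin's weak Pinsker theorem [9], a category argument in the style of Burton and Rothstein [10], and multiple-access resolvability [11]. Theorem 3 uses Ahlswede's wringing technique [5]. The nested blocks with random offsets in Theorem 4 follow Ornstein's non-Bernoulli K-process [12]. Being non-Bernoulli is not enough for our purpose, because an interleaving of two independent sources splits into two descriptions at no cost. We therefore place list-decodable keys at every scale, so that any two approximations of the source share information.

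Section II fixes the notation, and Section III gives two simple schemes. Section IV defines the two regions and compares them. Section V presents the counterexample, Section VI the worst case, and Section VII some open questions. The longer proofs are in the appendices.

## II. NOTATION

Processes are two-sided and have finite alphabets. Logarithms are binary, and $h_b^{-1}$ takes values in $[0,1/2]$. We write $\bar H$ and $\bar I$ for entropy and mutual information rates. The source $\mathbf X$ is stationary and ergodic, with $h=\bar H(\mathbf X)>0$. The side reconstructions $\mathbf Y$ and $\mathbf Z$ are judged by a finite-valued distortion measure $d$, whose average over $n$ letters is $d_n$.

A *B-process* is a stationary coding of an i.i.d. process. A *K-process* is a stationary process with trivial tail $\sigma$-field; it is mixing of all orders. Laws of processes carry the weak topology, that of convergence of all finite marginals.

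We use the following standard facts [13], [14].

- Entropy rates and conditional entropy rates are upper semicontinuous. They equal their averages over ergodic components.
- Two ergodic systems that share a process can be *glued* into one jointly ergodic system. Join them conditionally independently over the shared process, and take an ergodic component.

For any jointly stationary triple,

$$\bar H(\mathbf Y)+\bar H(\mathbf Z)+\bar H(\mathbf X|\mathbf Y,\mathbf Z)-h=\bar I(\mathbf Y;\mathbf Z)+\bar H(\mathbf Y,\mathbf Z|\mathbf X).\tag{1}$$

## III. SIMPLE EXAMPLE

We begin with two ways of dividing a binary source between two decoders. The first uses blocks and the second is stationary.

**Theorem 1.** *Let $\mathbf X$ be binary and $d$ the Hamming distortion.*

*(a) Block codes with both rates $h/2+o(1)$ achieve vanishing central distortion and both side distortions at most $1/4+o(1)$.*

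*(b) If $h\le0.4$, there are independent fair coin sequences $\mathbf Y,\mathbf Z$, jointly ergodic with $\mathbf X$, such that $\bar I(\mathbf X;\mathbf Y)=\bar I(\mathbf X;\mathbf Z)\le h/2$ and*
$$P(Y_0\ne X_0)=P(Z_0\ne X_0)\le\tfrac12-h_b^{-1}(h).$$

*Proof:* (a) Describe one half of the block almost losslessly in each message. Each side decoder fills its missing half with the more probable letter.

(b) Let $c_i$ be the less likely value of $X_i$ given $X_{<i}$, and let $q_i\le1/2$ be its conditional probability. Given $X_{<i}$, consider the law under which $(Y_i,Z_i)$ is uniform and $X_i=c_i$ with probability

- $\min\{4q_i,1\}$ if $Y_i=Z_i=c_i$,
- $2(q_i-1/4)^+$ if $Y_i\neq Z_i$,
- $0$ otherwise.

This gives $X_i$ its correct conditional law. So we can draw $(Y_i,Z_i)$ given $X_{\le i}$, using an independent seed at each time.

The triple is a stationary function of $\mathbf X$ and i.i.d. seeds, hence ergodic. The pair $(Y_i,Z_i)$ is independent of $X_{<i}$ and of the earlier seeds, so the pairs are i.i.d. uniform. Independence gives $\bar I(\mathbf X;\mathbf Y)+\bar I(\mathbf X;\mathbf Z)\le h$, and the two terms are equal by symmetry. Both error probabilities equal $1/2-E\min\{q_0,1/4\}$.

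Let $p=h_b^{-1}(h)<0.08$. The tangent to $h_b$ at $p$ is the increasing affine function $\tau(q)=-q\log p-(1-q)\log(1-p)$. Since $p(1-p)^3\le1/16$, we have $\tau(1/4)\ge1$. Hence $h_b(q)\le\tau(\min\{q,1/4\})$ for all $q\le 1/2$, and
$$\tau(p)=h=E\,h_b(q_0)\le\tau\big(E\min\{q_0,1/4\}\big).$$
Therefore $E\min\{q_0,1/4\}\ge p$. ∎

For small $h$, the second scheme is barely better than guessing. We will see that on some sources it is essentially the best that exact stationary codes can do.

## IV. MULTIPLE DESCRIPTION PROBLEM

Fix rates $R_1,R_2>0$ with $R_1+R_2=h$.

### A. Block coding

An encoder maps $X^n$ to messages $M_1,M_2$ of rates $R_1+o(1)$ and $R_2+o(1)$. The side decoders compute $Y^n$ from $M_1$ and $Z^n$ from $M_2$. The central decoder sees both messages, and its Hamming distortion must tend to zero. Let $\mathscr D^{\rm B}$ be the closed set of pairs $(D_1,D_2)$ for which such codes exist with
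$$\limsup E\,d_n(X^n,Y^n)\le D_1,\qquad\limsup E\,d_n(X^n,Z^n)\le D_2 .$$

### B. Stationary coding

Setting $\epsilon=0$ in the rate and central distortion constraints of [1] makes the central reconstruction equal to $\mathbf X$. Accordingly, an *exact code* is a jointly ergodic triple $(\mathbf X,\mathbf Y,\mathbf Z)$ with

$$\bar H(\mathbf Y)\le R_1,\qquad\bar H(\mathbf Z)\le R_2,\qquad\bar H(\mathbf Y)+\bar H(\mathbf Z)+\bar H(\mathbf X|\mathbf Y,\mathbf Z)\le h.\tag{2}$$

By (1), the last condition says that $\bar I(\mathbf Y;\mathbf Z)=0$ and $\bar H(\mathbf Y,\mathbf Z|\mathbf X)=0$.

A triple *achieves* $(D_1,D_2)$ if $E\,d(X_0,Y_0)\le D_1$ and $E\,d(X_0,Z_0)\le D_2$. Let $\mathscr D^{\rm E}$ be the closure of the set of pairs achieved by exact codes. Theorem 2 of [1] gives $\mathscr D^{\rm E}\subseteq\mathscr D^{\rm B}$.

**Theorem 2.** *$\mathscr D^{\rm E}$ is the closure of the set of pairs achieved by jointly ergodic triples with*
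$$\bar I(\mathbf Y;\mathbf Z)=0,\qquad\bar I(\mathbf X;\mathbf Y)\le R_1,\qquad\bar I(\mathbf X;\mathbf Z)\le R_2.\tag{3}$$

The proof is in Appendix A.

**Theorem 3.** *If $\mathbf X$ is a B-process, then $\mathscr D^{\rm E}=\mathscr D^{\rm B}$.*

The proof is in Appendix B.

**Remark:** Conditions (3) are Ahlswede's conditions, written for processes. No time-sharing variable appears, because a zero-entropy clock can be shared without creating a positive information rate. Theorems 2 and 3 extend his theorem, for a lossless central decoder, to all B-processes.

## V. A SOURCE THAT CANNOT BE SPLIT

In this section and the next, alphabets are binary and $d$ is the Hamming distortion.

**Theorem 4.** *For every $0<\delta\le1/4$ there is a binary K-process $\mathbf X$ of positive entropy rate with the following property. For every $\zeta>0$ and every sufficiently large $m$, there is an $\eta>0$ such that any jointly stationary $(\mathbf X,\mathbf Y,\mathbf Z)$ with $\bar I(\mathbf Y;\mathbf Z)\le\eta$ satisfies*
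$$P\big(d_m(X^m,Y^m)\le\tfrac12-\delta\ \text{ and }\ d_m(X^m,Z^m)\le\tfrac12-\delta\big)\le\zeta.\tag{4}$$
*In particular, if the triple is jointly ergodic and $\bar I(\mathbf Y;\mathbf Z)=0$, then*
$$\max\{P(Y_0\ne X_0),\,P(Z_0\ne X_0)\}\ge\tfrac12-\delta.\tag{5}$$
*The entropy rate of $\mathbf X$ tends to zero as $\delta\to0$.*

The source is built from nested blocks. A block of level $j$ has length $\ell_j$ and carries a *key* $\kappa=(u,v)\in\mathbb F_2^{a_j}\times\mathbb F_2^{b_j}$. We call $u$ the *inherited* part of the key and $v$ the *fresh* part.

**Parameters.** Let $\epsilon_j=2^{-j-2}\delta$, $L_0=\delta^{-2}$ and $b_0=0$. At each level, once $L_j$ is defined, choose an integer $a_j$ with $2^{a_j}\ge4L_j/\epsilon_{j+1}^2$. Put $\ell_0=2^{a_0}$. For $j\ge1$ put
$$L_j=\frac{2\ell_{j-1}L_{j-1}}{\epsilon_j},\qquad N_j=4^{a_{j-1}}(a_j+b_j),\qquad\ell_j=(N_j+1)\ell_{j-1},$$
where $b_j\ge a_{j-1}+2$ is so large that
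$$\epsilon_jb_j\ge3\log(2e\,\ell_jL_j).\tag{6}$$
This is possible because $\ell_j$ grows only linearly in $b_j$, and $L_j$ does not depend on $b_j$. Note that $N_j\ge1/\epsilon_j$ and $\sum_{j>i}\epsilon_j=\epsilon_i$.

**Codes.** For $j\ge1$, fix linear maps $\phi_{j,t}:\mathbb F_2^{a_j+b_j}\to\mathbb F_2^{a_{j-1}}$, $1\le t\le N_j$, with two properties.

- (C1) Each map is onto when restricted to the fresh coordinates.
- (C2) Two distinct keys have the same image for at most $2^{1-a_{j-1}}N_j$ values of $t$.

To see that they exist, write $a=a_{j-1}$. A uniformly random map satisfies (C1) with probability at least $1-2^{a-b_j}\ge3/4$. Conditioned on this, it annihilates a given nonzero key with probability at most $\frac43 2^{-a}$. Draw $N_j$ such maps independently. By Hoeffding's inequality, more than $2^{1-a}N_j$ of them annihilate that key with probability at most $e^{-\frac89(a_j+b_j)}<2^{-(a_j+b_j)}$. A union bound gives (C2).

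**Blocks.** The level-0 block with key $\kappa$ is the Hadamard word $(\langle\kappa,x\rangle)_{x\in\mathbb F_2^{a_0}}$. For $j\ge1$, a level-$j$ block with key $\kappa$ is random. Draw an *offset* $s$ uniformly from $\{0,\dots,\ell_{j-1}-1\}$. Write $s$ zeros, then $N_j$ blocks of level $j-1$, then $\ell_{j-1}-s$ zeros. The $t$-th of these *children* has key $(\phi_{j,t}\kappa,v_t)$ with $v_t$ uniform. All random choices are independent.

The source $\mathbf X$ is the limit, as $j\to\infty$, of a level-$j$ block with a uniform key, viewed from a uniformly chosen position.

A sequence that is noticeably correlated with a block confines its key to a short list. The fresh part of the key is much longer than an index into that list. Hence two such sequences share information at a positive rate. Appendix C gives the proof.

**Corollary 1.** *Let $\mathbf X$, $\zeta$ and $m$ be as in Theorem 4, and let $R(\cdot)$ be the rate-distortion function of $\mathbf X$. Consider block MD codes of length $n\to\infty$, with arbitrary rates $R_1,R_2$ and central distortions $D_0$, such that $R_1+R_2-R(D_0)\to0$. Then the expected fraction of length-$m$ windows on which both side decoders have error rate at most $1/2-\delta$ has limit superior at most $\zeta$.*

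*Proof:* Apply a code to consecutive blocks, with a uniformly random phase. This gives jointly stationary reconstructions. The central one has entropy rate at least $R(D_0)$, and hence so does the pair of message streams. The information rate between the two streams is then at most $R_1+R_2-R(D_0)$. The same bound holds for $\bar I(\mathbf Y;\mathbf Z)$, so (4) applies for large $n$. ∎

**Remark:** The long outages of the scheme in Theorem 1(a) are therefore unavoidable on this source. For a B-process they can be avoided. By the ergodic theorem, the exact codes of Theorem 3 nearly meet both side distortions on most windows of a large fixed length.

## VI. THE WORST CASE

Take $R_1=R_2=h/2$. Let $D^{\rm B}(\mathbf X)$ and $D^{\rm E}(\mathbf X)$ be the least $D$ for which $(D,D)$ lies in $\mathscr D^{\rm B}$ and in $\mathscr D^{\rm E}$, respectively. By Theorem 1(a), $D^{\rm B}(\mathbf X)\le1/4$ for every binary source.

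**Theorem 5.** *For $0<h\le1$, the supremum over binary ergodic sources of entropy rate $h$ satisfies*
$$\sup_{\mathbf X}D^{\rm E}(\mathbf X)\ge\tfrac12-h_b^{-1}(h),$$
*with equality if $h\le0.4$. Both statements remain true if the supremum is restricted to K-processes.*

*Proof:* The upper bound for $h\le0.4$ follows from Theorems 1(b) and 2.

For the lower bound, let $p=h_b^{-1}(h)$. Take the source $\mathbf X^*$ of Theorem 4, with $\delta$ so small that $\bar H(\mathbf X^*)\le h$. Let $\mathbf X$ be $\mathbf X^*$ plus independent i.i.d. Bernoulli$(p')$ noise, modulo 2. This is a K-process, being a factor of a product of K-processes. Its entropy rate is continuous in $p'$, at most $h$ for $p'=0$, and at least $h$ for $p'=p$. Choose $p'\le p$ to make it equal to $h$.

Glue any exact code for $\mathbf X$ to the pair $(\mathbf X,\mathbf X^*)$. By (5), one reconstruction differs from $\mathbf X^*$ with probability at least $1/2-\delta$. It then differs from $\mathbf X$ with probability at least $1/2-\delta-p$. Let $\delta\to0$. ∎

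So exact codes can be strictly worse than block codes at every entropy rate below $h_b(1/4)\approx0.811$.

## VII. FUTURE DIRECTIONS

We have not determined the worst case for $0.4<h<1$. We also do not know whether $\mathscr D^{\rm B}$ is always the closed convex hull of $\mathscr D^{\rm E}$; our example shows that $\mathscr D^{\rm E}$ itself can be far from convex. Finally, it would be interesting to know which boundary points are attained without taking a closure. For instance, is a fair coin sequence the coordinatewise product of two independent stationary codings of itself, each of entropy rate $1/2$?

## APPENDIX A: PROOF OF THEOREM 2

Every exact code satisfies (3), so only the other inclusion needs proof. We use three published results.

- **Weak Pinsker theorem** [9], combined with Krieger's generator theorem and Ornstein's isomorphism theorem [14]. For every $\gamma>0$, an ergodic process is isomorphic to a pair $(\mathbf S,\mathbf B)$ of independent finite-alphabet processes, with $\mathbf B$ i.i.d. and $\bar H(\mathbf S)<\gamma$.
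- **Marton's inequality** [15]. A law $\nu$ on words of length $n$ can be coupled to a product law $\pi^n$ so that the expected fraction of differing positions is at most $\sqrt{D(\nu\|\pi^n)/(2n)}$.
- **Conditional Shannon–McMillan theorem.** For jointly ergodic $(\mathbf V,\mathbf B)$, we have $-\frac1n\log P(B^n|\mathbf V)\to\bar H(\mathbf B|\mathbf V)$ in probability.

The first lemma removes small excesses in the individual rates.

**Lemma 1.** *Let $(\mathbf X,\mathbf Y,\mathbf Z)$ be jointly ergodic, $0<\theta<1$ and $\gamma>0$. By changing $(\mathbf Y,\mathbf Z)$ on a fraction at most $\theta$ of the positions, one can obtain a jointly ergodic triple with*
$$\bar H(\mathbf Y')\le(1-\theta)\bar H(\mathbf Y)+\gamma,\qquad\bar H(\mathbf Z')\le(1-\theta)\bar H(\mathbf Z)+\gamma,$$
*without increasing $\bar I(\mathbf Y;\mathbf Z)$ or $\bar H(\mathbf Y,\mathbf Z|\mathbf X)$.*

*Proof:* Run an independent circle rotation by a small irrational angle. The product system is ergodic for all but countably many angles. Whenever the rotation is in a fixed arc of measure $\theta$, replace both reconstruction symbols by a fixed letter.

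The pattern of replacements has zero entropy rate, so the last two quantities do not increase. The retained runs have density $1-\theta$, and their lengths tend to infinity as the angle tends to zero. This gives the entropy bounds. ∎

The second lemma replaces i.i.d. components by codewords of lower rate, while keeping their independence exact.

**Lemma 2.** *Let $\mathbf V=(\mathbf X,\mathbf S)$ and $\mathbf B=(\mathbf B_1,\mathbf B_2)$ be jointly ergodic. Suppose that $\mathbf B$ is i.i.d. with marginal $\pi_1\times\pi_2$ and is independent of $\mathbf S$. Let*
$$r_1>\bar I(\mathbf V;\mathbf B_1),\qquad r_2>\bar I(\mathbf V;\mathbf B_2),\qquad r_1+r_2>\bar I(\mathbf V;\mathbf B).$$
*Then there are jointly ergodic $(\mathbf V,\mathbf B')$, arbitrarily close in law to $(\mathbf V,\mathbf B)$ and with the same law of $\mathbf V$, such that*
$$\bar H(\mathbf B_i')\le r_i,\qquad\bar H(\mathbf B'|\mathbf S)=\bar H(\mathbf B_1')+\bar H(\mathbf B_2').\tag{7}$$

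*Proof:* Let $A$ range over $\{1,2,12\}$, with $\mathbf B_{12}=\mathbf B$, $\pi_{12}=\pi_1\times\pi_2$ and $r_{12}=r_1+r_2$. Choose $\gamma>0$ with $\bar I(\mathbf V;\mathbf B_A)+3\gamma\le r_A$ for each $A$.

*Step 1: removing the dependence on the past.* Let $C=(\mathbf S,X_{\le0})$. Since $\mathbf B$ is independent of $\mathbf S$,
$$I(B^n;C)\le H(X^n,B^n|\mathbf S)-H(X^n,B^n|\mathbf S,X_{\le0},B_{\le0})=o(n).$$
Apply Marton's inequality conditionally on $C$. It gives $\tilde B^n\sim\pi_{12}^n$, independent of $C$, that differs from $B^n$ in $o(n)$ positions on average.

*Step 2: information densities.* Put
$$\iota_A=\log\frac{P(X^n|\tilde B_A^n,C)}{P(X^n|C)}=\log\frac{P(\tilde B_A^n|X^n,C)}{\pi_A^n(\tilde B_A^n)}.$$
Consider the words whose probability under $P(\tilde B_A^n=\cdot\,|X^n,C)$ exceeds $2^{-n(\bar H(\mathbf B_A|\mathbf V)-\gamma)}$. They form a $\mathbf V$-measurable set of at most $2^{n(\bar H(\mathbf B_A|\mathbf V)-\gamma)}$ words. Its Hamming neighborhood of radius $o(n)$ is larger by a factor of at most $2^{o(n)}$. By the conditional Shannon–McMillan theorem, $B_A^n$ lies outside this neighborhood with probability tending to one. Then $\tilde B_A^n$ lies outside the set itself with probability tending to one.

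By the law of large numbers for $\log\pi_A^n(\tilde B_A^n)$, it follows that the event
$$\mathcal T=\{\iota_A\le n(r_A-\gamma)\text{ for all }A\}$$
has probability tending to one.

*Step 3: codebooks.* For $i=1,2$, draw $K_i=\lfloor2^{nr_i}\rfloor$ independent words $w_i(\cdot)$ from $\pi_i^n$. Let $M=(M_1,M_2)$ be a uniform pair of indices, independent of $C$. Draw $X'$ from the conditional law of $X^n$ given $C$ and $\tilde B^n=(w_1(M_1),w_2(M_2))$.

For fixed $(x,c)$, the ratio $P(X'=x|c)/P(X^n=x|c)$ is the average of $2^{\iota_{12}}$ over all pairs of codewords. Let $g=2^{\iota_{12}}1_{\mathcal T}$. Then $Eg\le1$ and $g\le2^{n(r_{12}-\gamma)}$. The average of $2^{\iota_{12}}$ over the second word is $2^{\iota_1}$, so $E[g|w_1]\le2^{n(r_1-\gamma)}$, and likewise for $w_2$. The codebook average of $g$ therefore has variance at most
$$\frac{Eg^2}{K_1K_2}+\frac{E(E[g|w_1])^2}{K_1}+\frac{E(E[g|w_2])^2}{K_2}\le8\cdot2^{-n\gamma}.$$
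Integrating over $(x,c)$, the expected $L^1$ distance between the laws of $(C,X')$ and $(C,X^n)$ is at most $\sqrt{8\cdot2^{-n\gamma}}+2P(\mathcal T^c)$. This tends to zero.

Fix $k$. Let $\Delta$ be the $L^1$ distance between the empirical $k$-block distribution of $(X',S^n,w_1(M_1),w_2(M_2))$ and the $k$-block law of $(\mathbf V,\mathbf B)$. Averaged over codebooks, this tuple has the law of $(X^n,S^n,\tilde B^n)$. So $E\Delta\to0$, by Step 1 and the ergodic theorem.

Fix codebooks for which both expectations are $o(1)$. By a maximal coupling given $C$, change $X'$ with probability $o(1)$ so that $(C,X')$ has exactly the law of $(C,X^n)$. We still have $E\Delta=o(1)$, and $M$ is still uniform and independent of $C$. Let $\psi$ be the conditional law of $M$ given $(X',C)$.

*Step 4: the process.* Cut time into blocks of length $n$. In each block draw a pair of indices from $\psi$, applied to the correspondingly shifted $\mathbf V$, with an independent seed. This pair is uniform. It is independent of $\mathbf S$, of the source symbols before the block, and of the earlier seeds. Hence the pairs are i.i.d. and independent of $\mathbf S$.

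Write out the codewords and shift everything by a uniform phase. The resulting stationary $(\mathbf V,\mathbf B')$ satisfies (7), since the phase costs only $\log n$ bits in total.

Almost every ergodic component has the correct law of $\mathbf V$, and satisfies $\bar H(\mathbf B_i')\le r_i$ by counting codewords. It also satisfies the equality in (7), because the right side minus the left side is nonnegative on each component and averages to zero. Finally, the mean distance of the components' $k$-block laws from the target is at most $E\Delta+2k/n$. Choose a component accordingly. ∎

**Lemma 3.** *Let $\rho_1,\rho_2>0$ and $\rho_1+\rho_2\ge h$. Let $\mathcal J$ be the set of laws of jointly ergodic triples, with the given source, that satisfy (3) with $\rho_i$ in place of $R_i$. The laws with $\bar H(\mathbf Y,\mathbf Z|\mathbf X)=0$ are dense in $\mathcal J$.*

*Proof:* Each information rate is a pointwise limit of continuous functions $f_n$, and
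$$\{\lim f_n\le c\}=\bigcap_k\bigcup_{n\ge k}\{f_n<c+1/k\}.$$
Ergodicity is also a $G_\delta$ condition. So $\mathcal J$ is a $G_\delta$ subset of a compact metrizable space, and Baire's theorem applies to it. For each $\epsilon>0$ the set $\{\bar H(\mathbf Y,\mathbf Z|\mathbf X)<\epsilon\}$ is open in $\mathcal J$. It suffices to show that it is dense.

Fix a triple in $\mathcal J$ and a small $\theta>0$. Choose $0<\gamma<\epsilon/9$ with $(1-\theta)(\rho_i+4\gamma)+\gamma\le\rho_i$ for $i=1,2$.

Put $I=\bar I(\mathbf X;\mathbf Y,\mathbf Z)$. Since $\bar I(\mathbf Y;\mathbf Z)=0$, we have $\bar I(\mathbf X;\mathbf Y)+\bar I(\mathbf X;\mathbf Z)\le I\le h$. So there are $\sigma_i\le\rho_i$ with
$$\sigma_1\ge\bar I(\mathbf X;\mathbf Y),\qquad\sigma_2\ge\bar I(\mathbf X;\mathbf Z),\qquad\sigma_1+\sigma_2=I.$$
By upper semicontinuity of $\bar H(\mathbf X|\mathbf Y,\mathbf Z)$, the triple has an arbitrarily small open neighborhood $\mathcal U$ on which $\bar I(\mathbf X;\mathbf Y',\mathbf Z')>I-\gamma$.

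By the weak Pinsker theorem, write $\mathbf Y\cong(\mathbf S_1,\mathbf B_1)$ and $\mathbf Z\cong(\mathbf S_2,\mathbf B_2)$ with $\bar H(\mathbf S_i)<\gamma$. Let $\pi_i$ be the marginal of $\mathbf B_i$, and put $\mathbf S=(\mathbf S_1,\mathbf S_2)$. The condition $\bar I(\mathbf Y;\mathbf Z)=0$ reads
$$\bar H(\mathbf S)+H(B_0|B_{<0},\mathbf S)=\bar H(\mathbf S_1)+\bar H(\mathbf S_2)+H(\pi_1)+H(\pi_2).$$
This forces $\bar I(\mathbf S_1;\mathbf S_2)=0$ and $H(B_0|B_{<0},\mathbf S)=H(\pi_1)+H(\pi_2)$. Hence $\mathbf B$ is i.i.d. with marginal $\pi_1\times\pi_2$, and is independent of $\mathbf S$.

Approximate the two isomorphisms by finite-window codes $f_1,f_2$, so that the law of $(\mathbf X,f_1(\mathbf S_1,\mathbf B_1),f_2(\mathbf S_2,\mathbf B_2))$ lies in $\mathcal U$. Since $\bar H(\mathbf S)<2\gamma$, Lemma 2 applies with $r_i=\sigma_i+3\gamma$. Set
$$\mathbf Y'=f_1(\mathbf S_1,\mathbf B_1'),\qquad\mathbf Z'=f_2(\mathbf S_2,\mathbf B_2').$$
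Finite-window codes are weakly continuous, so we can keep the law in $\mathcal U$. By (7) and $\bar I(\mathbf S_1;\mathbf S_2)=0$,
$$\bar I(\mathbf Y';\mathbf Z')\le\bar H(\mathbf S_1)+\bar H(\mathbf S_2)+\bar H(\mathbf B_1')+\bar H(\mathbf B_2')-\bar H(\mathbf S,\mathbf B')=0 .$$
Moreover $\bar H(\mathbf Y')\le\sigma_1+4\gamma$ and $\bar H(\mathbf Z')\le\sigma_2+4\gamma$. Therefore
$$\bar H(\mathbf Y',\mathbf Z'|\mathbf X)\le(I+8\gamma)-(I-\gamma)<\epsilon.$$
Lemma 1 now lowers the two entropy rates to at most $\rho_1$ and $\rho_2$, which puts the law in $\mathcal J$. As $\theta$ and $\mathcal U$ were arbitrarily small, density follows. ∎

Apply Lemma 3 with $\rho_i=R_i$. The laws it provides have $\bar H(\mathbf Y)=\bar I(\mathbf X;\mathbf Y)\le R_1$, and likewise for $\mathbf Z$. By (1) they are exact codes. Distortions are weakly continuous, so Theorem 2 follows. ∎

## APPENDIX B: PROOF OF THEOREM 3

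B-processes are *finitely determined* [13, Ch. IV]. That is, if ergodic processes converge to $\mathbf X$ both weakly and in entropy rate, then they can be joined ergodically with $\mathbf X$ so that the probability of a differing symbol tends to zero.

Take block codes achieving $(D_1,D_2)\in\mathscr D^{\rm B}$, and fix $m$. By Fano's inequality, $H(M_1,M_2)\ge nh-o(n)$. Hence
$$I(Y^n;Z^n)\le I(M_1;M_2)\le n\eta_n^2$$
for some positive $\eta_n\to0$.

*Wringing.* Cut the block into $N=\lfloor n/m\rfloor$ pieces of length $m$, and start with a constant variable $T$. As long as some piece $t$ has $I(Y^{(t)};Z^{(t)}|T)>\eta_n$, append $(Y^{(t)},Z^{(t)})$ to $T$. By the chain rule, each step lowers $I(Y^n;Z^n|T)$ by more than $\eta_n$. There are thus at most $n\eta_n$ steps, and $H(T)=o(n)$.

Let $(\tilde X,\tilde Y,\tilde Z)$ be a uniformly chosen piece, and let $Q$ consist of $T$ and the index of that piece. Then $\tilde X$ has the law of $X^m$, and
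$$I(\tilde Y;\tilde Z|Q)\le\eta_n,\qquad H(\tilde X|Q)\ge\tfrac1NH(X^{Nm}|T)\ge mh-o(1),$$
$$H(\tilde X|\tilde Y,Q)\ge\tfrac1NH(X^{Nm}|M_1,T)\ge m(h-R_1)-o(1).$$
The last bound also holds with $\tilde Z$ and $R_2$.

These quantities, the distortions and the law of $\tilde X$ are expectations of continuous functions of the conditional law given $Q$. That law lies in a fixed simplex. Let $n\to\infty$ along a subsequence and apply Carathéodory's theorem. We obtain a finite-valued $Q$ for which the bounds hold without error terms, and the distortions are at most $D_1$ and $D_2$.

*The process.* Generate a sequence of values of $Q$ with the right frequencies, by coding an irrational rotation with arcs. Given this zero-entropy sequence, draw successive blocks independently from the law of $(\tilde X,\tilde Y,\tilde Z)$ given $Q$. Randomize the phase. The resulting triple $(\mathbf X',\mathbf Y,\mathbf Z)$ is jointly ergodic. With $\Delta_m=H(X^m)/m-h$, it satisfies
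$$\bar I(\mathbf Y;\mathbf Z)=0,\qquad h\le\bar H(\mathbf X')\le h+\Delta_m,$$
$$\bar I(\mathbf X';\mathbf Y)\le R_1+\Delta_m,\qquad\bar I(\mathbf X';\mathbf Z)\le R_2+\Delta_m.$$
Its $k$-block source law is within $2k/m$ of that of $\mathbf X$ in $L^1$.

Now let $m\to\infty$. Since $\mathbf X$ is finitely determined, we can glue it to this triple with $P(X_0\ne X_0')=o(1)$. Fano's inequality gives $\bar H(\mathbf X|\mathbf X')=o(1)$. So $(\mathbf X,\mathbf Y,\mathbf Z)$ satisfies (3) with rates $R_i+o(1)$, and has distortions at most $D_i+o(1)$.

Lemma 3 turns it into a triple for which (1) vanishes, and whose entropy rates are at most $R_i+o(1)$. Lemma 1, with $\theta=o(1)$, then gives an exact code with distortions at most $D_i+o(1)$. ∎

## APPENDIX C: PROOF OF THEOREM 4

*Step 1: the process.* Label the first position of each block with its level and key. Let $\omega_J$ be the law of a level-$J$ block with a uniform key, together with the labels of its descendants, viewed from a uniformly chosen position.

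By (C1), if the fresh part of a key is uniform, then each child's key is uniform, whatever the inherited part is. So under $\omega_J$ the origin lies in a child with probability at least $1-\epsilon_J$, and that child then has law $\omega_{J-1}$. On a window $[-m,m]$, and for the labels of any fixed set of lower levels, the two laws differ in total variation by at most $\epsilon_J+2m/\ell_{J-1}$. These bounds are summable, so $\omega_J$ converges. The limit is stationary because $\ell_J\to\infty$.

Let $\mathcal F_j$ be generated by the labels of levels at least $j$. Let $\lambda_j$ be the probability that a level-$j$ block starts at the origin. The following properties pass from the finite blocks to the limit.

- (P1) $1-\epsilon_j\le\lambda_j\ell_j\le1$, and symbols outside level-$j$ blocks are zero.
- (P2) Given $\mathcal F_j$, the level-$j$ blocks are generated independently from their keys.
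- (P3) Given the positions of the level-$j$ blocks, their fresh parts are i.i.d. uniform.

The level-0 labels determine $\mathbf X$. Hence $\bar H(\mathbf X)\le h_b(1/\ell_0)+a_0/\ell_0$, which tends to zero with $\delta$.

*Step 2: the K property.* Let $F$ be an event determined by $X_{-m}^m$. By (P2), it is conditionally independent of $(X_i)_{|i|>m+\ell_J}$ given $\mathcal F_J$. It therefore suffices to show that $P(F|\mathcal F_J)\to P(F)$ in $L^1$.

With probability at least $1-3\epsilon_J$, the origin lies in a level-$J$ block, and is not among its first or last $\ell_{J-1}$ positions. This event belongs to $\mathcal F_J$. On it, given $\mathcal F_J$, the random offset places the origin at a uniform position of a child.

The fresh part of that child's key is uniform and independent of the offset. By (C1), each of its own children has a uniform key. So with conditional probability at least $1-\epsilon_{J-1}$, the origin lies in a grandchild, which then has law $\omega_{J-2}$. It follows that $P(F|\mathcal F_J)$ is within $\epsilon_{J-1}+2m/\ell_{J-2}+o(1)$ of $P(F)$ on this event.

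Thus the tail $\sigma$-field is trivial. A nonconstant K-process has positive entropy rate.

*Step 3: short lists.* The *correlation* of two binary words is one minus twice their normalized Hamming distance. A sequence $y$ *detects* a level-0 block if their correlation, on the positions of the block, exceeds $\delta$. For $j\ge1$, it detects a level-$j$ block if it detects at least $\epsilon_jN_j$ of the children.

**Lemma 4.** *For each word $y$ of length $\ell_j$, at most $L_j$ keys belong to level-$j$ blocks that $y$ detects.*

*Proof:* For $j=0$, the squared correlations of $y$ with the Hadamard words sum to one, so at most $\delta^{-2}$ of them are detected. For $j\ge1$ we use the counting argument behind the Johnson bound [16]. Write $L=L_{j-1}$, $N=N_j$, $\epsilon=\epsilon_j$ and $\beta=2^{1-a_{j-1}}\le\epsilon^2/(2L)$.

Fix the offset. By induction, if child $t$ is detected, its inherited part lies in a set $\Lambda_t$ of size at most $L$, determined by $y$. Suppose each of $r\geq1$ keys satisfies $\phi_{j,t}\kappa\in\Lambda_t$ for at least $\epsilon N$ values of $t$. For $u\in\Lambda_t$, let $n_{t,u}$ count those of the keys with $\phi_{j,t}\kappa=u$.

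Then $\Sigma=\sum n_{t,u}\ge r\epsilon N$, and (C2) gives $\sum n_{t,u}^2\le\Sigma+r^2\beta N$. By the Cauchy–Schwarz inequality, $\Sigma^2\le NL(\Sigma+r^2\beta N)$. Dividing by $\Sigma^2$,
$$1\le\frac L{r\epsilon}+\frac{L\beta}{\epsilon^2}\le\frac L{r\epsilon}+\frac12 .$$
So $r\le2L/\epsilon$. Summing over the $\ell_{j-1}$ offsets gives $L_j$. ∎

*Step 4: shared information.* Let $(\mathbf X,\mathbf Y,\mathbf Z)$ be jointly stationary. Attach the labels conditionally independently given $\mathbf X$, which preserves stationarity. Fix $J\ge1$ and write $\lambda=\lambda_J$ and $b=b_J$. Let $p_J$ be the probability that a level-$J$ block is detected by both $\mathbf Y$ and $\mathbf Z$, given that it starts at the origin.

Let $\mathbf U$ show the fresh part of each level-$J$ block at its first position, and a blank elsewhere. Split it into $\mathbf U'$, which keeps the blocks detected by both sequences, and $\mathbf U''$, which keeps the rest.

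By (P3), $\bar H(\mathbf U)\ge\lambda b$. Also $\bar H(\mathbf U'')\le H(U_0'')\le h_b(\lambda)+(1-p_J)\lambda b$. Hence
$$\bar H(\mathbf U')\ge p_J\lambda b-h_b(\lambda).$$
By Lemma 4,
$$\bar H(\mathbf U'|\mathbf Y)\le H\big(U_0'\,\big|\,Y_0^{\ell_J-1}\big)\le h_b(\lambda)+\lambda\log L_J,$$
and the same holds for $\mathbf Z$.

By (P1), $\lambda\ge1/(2\ell_J)$, so $h_b(\lambda)\le\lambda\log(2e\ell_J)$. Using (6),
$$\bar I(\mathbf Y;\mathbf Z)\ge\bar H(\mathbf U')-\bar H(\mathbf U'|\mathbf Y)-\bar H(\mathbf U'|\mathbf Z)\ge\lambda b\,(p_J-\epsilon_J).$$
Therefore
$$p_J\le\epsilon_J+\frac{2\ell_J}{b_J}\,\bar I(\mathbf Y;\mathbf Z).\tag{8}$$

*Step 5: windows.* Fix $1\le i<J$ and $m\ge8\ell_i/\delta$. In an undetected level-$j$ block, the padding and the detected children occupy a fraction at most $2\epsilon_j$ of the positions. By induction, this has two consequences for detection by $\mathbf Y$.

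- An undetected level-$i$ block has correlation at most $\delta+2\sum_{j=1}^i\epsilon_j\le3\delta/2$ with $\mathbf Y$.
- Call a position *exceptional* if it lies in an undetected level-$J$ block, but in no undetected level-$i$ block. A given position is exceptional with probability at most $2\sum_{j>i}\epsilon_j=2\epsilon_i$.

Suppose the window $[1,m]$ lies inside a level-$J$ block that $\mathbf Y$ does not detect, and that $d_m(X^m,Y^m)\le1/2-\delta$. At most two level-$i$ blocks cross the ends of the window. So the number $W$ of exceptional positions in it satisfies
$$2\delta m\le\tfrac32\delta m+2\ell_i+W,$$
which gives $W\ge\delta m/4$. By Markov's inequality, this has probability at most $8\epsilon_i/\delta=2^{1-i}$. The same bound holds for $\mathbf Z$.

The window fails to lie inside a level-$J$ block with probability at most $\epsilon_J+m/\ell_J$. It lies inside one detected by both sequences with probability at most $p_J$. By (8), the probability in (4) is therefore at most
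$$2^{2-i}+2\epsilon_J+\frac m{\ell_J}+\frac{2\ell_J}{b_J}\,\bar I(\mathbf Y;\mathbf Z).$$

Given $\zeta$, choose $i$ with $2^{2-i}\le\zeta/3$. For each $m\ge8\ell_i/\delta$, choose $J>i$ with $2\epsilon_J+m/\ell_J\le\zeta/3$, and set $\eta=\zeta b_J/(6\ell_J)$. This proves (4).

If the triple is jointly ergodic and both error probabilities are below $1/2-\delta$, then the probability in (4) tends to one as $m\to\infty$. This is impossible when $\bar I(\mathbf Y;\mathbf Z)=0$, which proves (5). ∎
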